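# Sequential local approximation of max-min linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local algorithms approximate max-min LPs within $\Delta_I(1-1/\Delta_K)+\epsilon$, and any ratio at or below this threshold requires a horizon of $\Omega(\log n)$. We ask what happens if the agents decide one at a time, in an order chosen by an adversary, and may read the notes left by nearby agents. The threshold stays in place, but the horizon needed to cross it drops exponentially. Horizon $O((\log\log n)^3)$ gives the ratio $1+\epsilon$ in every bounded-degree network. In forests, horizon $\Theta(\log\log n)$ is necessary and sufficient.

## 1. Introduction

Given nonnegative matrices $A$ and $C$, the *max-min linear program* (max-min LP) is to

$$\text{maximise } \omega \quad\text{subject to}\quad A\mathbf x\le \mathbf 1,\quad C\mathbf x\ge\omega\mathbf 1,\quad \mathbf x\ge\mathbf 0 .$$

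The rows of $A$ have at most $\Delta_I$ positive entries, and the rows of $C$ have at most $\Delta_K$. Each variable belongs to an agent in a network with $n$ nodes. The agent sees the network only up to a distance $D$, the *horizon*.

The known limits for this problem concern agents that decide *simultaneously*. In many allocation tasks, however, the agents turn up one by one. We study *sequential* local algorithms, that is, the SLOCAL model [11]. When its turn comes, an agent inspects its neighbourhood and reads the notes that earlier agents have left there. It then fixes its variable for good and leaves a note of its own. There is no global memory, and the algorithm has no control over the order.

### 1.1. Prior work

The simultaneous case with a constant horizon is settled. Write $\alpha^*=\Delta_I(1-1/\Delta_K)$.

**Theorem 1** (Floréen et al. [6, 7, 8]). *Let $\Delta_I,\Delta_K\ge2$. A simultaneous algorithm with a constant horizon can achieve the approximation ratio $\alpha$ if and only if $\alpha>\alpha^*$.*

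For $1<\alpha\le\alpha^*$, the simultaneous horizon is $\Theta(\log n)$. The lower bound follows from the construction in [7]. The upper bound follows by averaging over a random decomposition, as Kuhn et al. [12] do for packing and covering LPs. Randomness and quantum communication do not help: Balliu et al. [2] show that every non-signalling algorithm for an LP can be made deterministic and classical with the same horizon.

Sequential algorithms are known to help with some discrete problems, such as sinkless orientation [10]. For max-min LPs we know of no earlier sequential bound below the $O(\log n)$ inherited from the simultaneous case.

### 1.2. Contribution

Our main result improves this bound exponentially.

**Theorem 2.** *Fix $\Delta_I\ge2$ and $\epsilon>0$. In networks of maximum degree $\Delta$, there is a deterministic sequential algorithm for max-min LPs with the approximation ratio $1+\epsilon$ and the horizon*
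$$O\bigl((\log\log n)^3+(\log\log n)^2\log\Delta\bigr).$$

In forests, where the lower bound of Theorem 1 already holds, we obtain matching bounds.

**Theorem 3.** *Fix $\Delta_I\ge2$ and $\epsilon>0$. In forests, there is a deterministic sequential algorithm with the approximation ratio $1+\epsilon$ and the horizon $O(\log\log n)$.*

**Theorem 4.** *Fix $\Delta_I,\Delta_K\ge2$. Every deterministic sequential algorithm with the approximation ratio $\alpha^*$ has horizon $\Omega(\log\log n)$. This holds even in forests in which all coefficients are $1$ and all agents have degree $2$.*

Thus in bounded-degree networks the sequential horizon is constant for $\alpha>\alpha^*$ and $(\log\log n)^{\Theta(1)}$ for $1<\alpha\le\alpha^*$. In networks with cycles we do not determine the exponent, which lies between $1$ and $3$.

Balliu et al. [2] construct a locally checkable problem with a polynomial gap between sequential and non-signalling algorithms. If the input is promised to be a tree, a familiar problem has an exponential gap.

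**Corollary 5.** *Trees of maximum degree $5$ can be oriented with out-degree at most $2$ by a deterministic sequential algorithm with horizon $O(\log\log n)$. A non-signalling algorithm with success probability $0.95$ needs horizon $\Omega(\log n)$.*

The proof is in Appendix A.2.

### 1.3. Definitions

We follow the notation of [8]. The communication graph $\mathcal G=(V\cup I\cup K,E)$ has *agents* $v\in V$, *constraints* $i\in I$, and *objectives* $k\in K$. Constraints and objectives are both called *rows*. Each edge joins an agent to a row and carries a positive coefficient, $a_{iv}$ or $c_{kv}$. Let $V_j$ be the set of agents adjacent to the row $j$, and put

$$f_i(\mathbf x)=\sum_{v\in V_i}a_{iv}x_v,\qquad f_k(\mathbf x)=\sum_{v\in V_k}c_{kv}x_v .$$

A vector $\mathbf x\ge\mathbf 0$ is *feasible* if $f_i(\mathbf x)\le1$ for all $i\in I$. Its *utility* is $\min_kf_k(\mathbf x)$, and $\omega^*$ is the optimal utility. An *$\alpha$-approximation* is a feasible vector with utility at least $\omega^*/\alpha$. As in [8], we exclude degenerate instances: every row has an agent, and every agent has a constraint and an objective.

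The ball $B(u,r)$ consists of the nodes within distance $r$ of $u$. The *local input* of a node consists of its identifier, the identifiers of its neighbours and, for an agent, its coefficients. Identifiers are unique and come from a known finite set of size at least $n$. The algorithm knows the degree bounds and an upper bound $n$ on the number of nodes.

In a *sequential algorithm with horizon $D$*, the agents are processed in an arbitrary order. The agent $v$ computes its output $x_v$ and its *note* from the local inputs in $B(v,D)$ and the notes of the earlier agents in $B(v,D)$. A *simultaneous* algorithm is one that uses no notes. As usual in these models, the size of a note and the amount of local computation are unrestricted. We therefore let each note record everything that its author has read.

### 1.4. Overview of the algorithms

Section 2 collects two tools, and §3 proves the lower bound.

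The obstacle identified in [8] is that the agents cannot agree on the layers of a tree. In §4 we show that sequential agents can nearly do so. Of two nearby agents, the later one knows everything that the earlier one knows. If they know about equally many nodes, then they know almost the same nodes, and they can sample a common root. There are only $O(\log n)$ size classes, and agreeing on one of them takes radius $O(\log\log n)$.

A common root is of no use in an expander, so §5 takes another route. We run an iterative LP solver for about $\log n$ phases, and we let the agents carry out these phases as they turn up. The schedule is recursive. The first half of the phases is carried out by the agents in a slightly larger ball, so it finishes early. Neighbouring nodes then agree on a time at which the second half starts. An additive increase in the radius thus doubles the number of phases.

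The agreed start time becomes known only after it has passed. Each row must therefore take part in several speculative second halves, and it keeps the result of just one. This inflates the potential function of the solver. In §6 we show that slightly longer phases pay for the inflation.

Several ingredients are standard. We use the random partitions of Călinescu et al. [4], as analysed in [5], together with min-wise hashing [3], the shifting strategy [1], and Lamport's logical clocks [13]. The solver is a potential-function method in the tradition of [14, 15], with inactive rows treated like sleeping experts [9]. As in [2, 12], we remove randomness by outputting expected values.

## 2. Normalisation and random choices

Throughout, let $\eta=\min(1/6,\epsilon/26)$ and $\theta=\eta/\Delta_I$. The constants hidden in upper bounds depend on $\epsilon$ and $\Delta_I$ only.

### 2.1. Normalisation

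Each agent rescales its variable so that $\max_ia_{iv}=1$. Every feasible vector then lies in $[0,1]^V$. Put $U_k=f_k(\mathbf 1)$. We have $f_i(\mathbf 1)\le\Delta_I$ and $U_k\ge\omega^*>0$.

**Lemma 6.** *Suppose that $\mathbf y\ge\mathbf 0$ satisfies*
$$f_i(\mathbf y)\le1+5\eta,\qquad f_k(\mathbf y)\ge(1-3\eta)\,\omega^*-5\theta U_k\tag{1}$$
*for all $i\in I$ and $k\in K$. Then $\mathbf x=(\mathbf y+5\theta\mathbf 1)/(1+10\eta)$ is a $(1+\epsilon)$-approximation.*

*Proof.* The vector is feasible because $5\theta f_i(\mathbf 1)\le5\eta$. Its ratio is at most $(1+10\eta)/(1-3\eta)\le1+26\eta$. ∎

We describe the algorithms with shared random *seeds* drawn from finite sets. Each agent tries all values of the seeds and computes an expectation, so the algorithms are deterministic.

### 2.2. Choosing among proposals

Let $h\ge2$, and suppose that some nodes carry a *proposal* from a finite set $Z$. A seed consists of a uniform radius $r\in\{1,\dots,h-1\}$ and an independent uniform ordering of $Z$. The *choice* of a node $u$ is the first proposal, in this ordering, that occurs in $B(u,r)$.

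**Lemma 7.** *Suppose that $u$ carries a proposal and that at most $M$ distinct proposals occur in $B(u,h)$. A given neighbour of $u$ makes a different choice from $u$ with probability at most $2\ln M/(h-1)$.*

*Proof.* Let $P_r$ be the set of proposals in $B(u,r)$. Both nodes choose from sets that lie between $P_{r-1}$ and $P_{r+1}$. They agree if the first element of $P_{r+1}$ belongs to $P_{r-1}$. For a fixed $r$, this fails with probability
$$1-\frac{|P_{r-1}|}{|P_{r+1}|}\le\ln\frac{|P_{r+1}|}{|P_{r-1}|}.$$
The sum over $r$ telescopes to at most $2\ln M$. ∎

## 3. Inapproximability

We prove Theorem 4 by combining the instances of [7] with the usual processing order by colour classes [10, 11]. Consider an algorithm with horizon $D$ and ratio $\alpha^*$. Let $\Delta=\max(\Delta_I,\Delta_K)$, $\chi=\Delta^{D+1}$, and $g=\lceil(\chi D+2)/4\rceil$. Assume for a contradiction that $n\ge\Delta^{8g+5}$.

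Take a finite instance $\mathcal S$ of girth greater than $8g+5$ with the following properties. All coefficients are $1$, every agent has one constraint and one objective, every constraint has $\Delta_I$ agents, and every objective has $\Delta_K$ agents. Such instances exist for every girth [7, §4].

Colour $\mathcal S$ greedily with $\chi$ colours so that nodes within distance $D$ differ. Likewise, assign at most $n$ identifiers so that nodes within distance $8g+4$ differ. If the agents are processed by increasing colour, then the output of $v$ depends only on the colours and local inputs in $B(v,\chi D)$.

For an objective $k$, let $\mathcal S_k$ be the instance induced by $B(k,4g+2)$. It is a tree with at most $n$ nodes and unique identifiers. Let $\delta=1/(2\Delta_I\Delta_K)$. Give the value $1-\delta^{l+1}$ to the agents at distance $4l+1$ from $k$, and the value $\delta^{l+1}/\Delta_I$ to those at distance $4l+3$. This solution of $\mathcal S_k$ is feasible, and its utility exceeds $\Delta_K-1$.

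For $v\in V_k$, let $x_v$ be the output of $v$ in $\mathcal S_k$. Then
$$f_k(\mathbf x)>(\Delta_K-1)/\alpha^*=\Delta_K/\Delta_I .$$
Since $\chi D+3\le4g+1$, every agent $v$ within distance $3$ of $k$ also outputs $x_v$ in $\mathcal S_k$. Every constraint is at distance $2$ from some objective, so $\mathbf x$ satisfies all constraints of $\mathcal S$.

Summing over the objectives gives $\sum_vx_v>|V|/\Delta_I$. Summing over the constraints gives $\sum_vx_v\le|V|/\Delta_I$. This contradiction shows that $n<\Delta^{8g+5}$, and Theorem 4 follows. For a simultaneous algorithm we may replace $\chi D$ by $D$, which gives $D=\Omega(\log n)$.

## 4. Approximation algorithm for forests

Let $\mathcal G$ be a forest. In this section put
$$M=\lfloor\theta^{-1}\ln n\rfloor+1,\quad h=1+\lceil2\theta^{-1}\ln M\rceil,\quad Q=\lceil1/\theta\rceil,\quad D=\max(4h+2,\,2Q).$$
Thus $D=O(\log\log n)$.

For an agent $g$, let $X_g$ be the union of $B(g,D)$ and the sets $X_{g'}$ of all earlier agents $g'\in B(g,D)$. This is a subtree, and $g$ knows its local inputs. If two agents are within distance $D$, then the set of the earlier one is contained in the set of the later one.

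For a node $w$, let $g(w)$ be the first agent processed in $B(w,h)$. The proposal of $w$ is $\lfloor\theta^{-1}\ln|X_{g(w)}|\rfloor$, which takes at most $M$ values. An agent $v$ can determine the proposal of each $w\in B(v,h)$. Indeed, $g(w)$ is processed no later than $v$, and the notes reveal the order of the processed agents in $B(w,h)$.

The agent $v$ now performs four steps, with independent seeds.

1. It chooses a proposal as in §2.2. Let $w\in B(v,h)$ be the node with the smallest identifier that carries this proposal. Put $X=X_{g(w)}$, and note that $v\in X$.
2. It picks as its *root* the first node of $X$ in a uniform ordering of all identifiers.
3. With a uniform shift $s\in\{0,\dots,Q-1\}$, it follows the path from $v$ to the root. Its *centre* $z(v)$ is the first node on this path whose distance to the root is $s\pmod Q$. If there is no such node, the centre is the root.
4. It computes $y_v=\mathbb E\bigl[x^{z(v)}_v\bigr]$ and applies Lemma 6. Here $\mathbf x^z$ is the lexicographically first optimal solution of the max-min LP formed by the rows in $B(z,Q)$, with all variables restricted to $[0,1]$.

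The centre is within distance $Q-1$ of $v$, so the horizon $D$ suffices.

*Proof of Theorem 3.* Consider two agents adjacent to the same row. By Lemma 7, applied to two edges, they choose different proposals with probability at most $2\theta$. Suppose that they choose the same proposal. Their sets $X$ belong to agents within distance $4h+2$ of each other, so these sets are nested. Their sizes differ by a factor less than $e^\theta$, so the roots differ with probability at most $\theta$. Given a common root, the shift separates the two agents with probability at most $2/Q\le2\theta$. In total, the centres differ with probability at most $5\theta$.

Fix a row $j$ and an agent $v_0\in V_j$. The row $j$ occurs in the LP that defines $\mathbf x^{z(v_0)}$, and this LP has optimum at least $\omega^*$. Moreover,
$$\bigl|f_j(\mathbf y)-\mathbb E f_j(\mathbf x^{z(v_0)})\bigr|\le5\theta f_j(\mathbf 1).$$
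Hence (1) holds. ∎

## 5. Approximation algorithm for general graphs

Now let $\mathcal G$ be any graph of maximum degree at most $\Delta$. We reuse the letters $M$, $h$, and $D$, and put
$$m=\lceil\log_2\log_2(2n)\rceil,\qquad R=2^m,\qquad M=\lfloor\log_2(nR)\rfloor+1,$$
$$h=1+\lceil2m\theta^{-1}\ln M\rceil,\qquad L=M\Delta^{h+1}.$$
There will be $R$ phases of $H$ steps each. Here $H$ is the least positive integer with
$$H\ge4(\eta\theta)^{-3}\ln(1/\theta)\,\ln\bigl(2L(H+1)\bigr).$$
Thus $H=O(\log L)=O(h\log\Delta)$. The parameters of the solver are
$$p=\frac{R\ln(2L(H+1))}{\eta},\qquad q=\frac{4p\ln(1/\theta)}{\eta},\qquad\gamma=\frac{\eta\theta^2}{q}.$$
The choice of $H$ guarantees that
$$\gamma RH\ge1/\theta.\tag{2}$$
Finally, let $\rho^*=1+4hm$, $D_1=\rho^*+2H$, and $D=D_1+\rho^*$.

### 5.1. A solver that tolerates inactive rows

For a constraint $i$, let $W_i$ be the minimum of $U_k$ over the objectives at distance $2$ from $i$. Define the penalties
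$$\phi_i(s)=W_i^{-p}\,e^{q(s-1-\eta)},\qquad\phi_k(s)=s^{-p}.$$
They do not involve the unknown value $\omega^*$.

A *state* consists of a set $J$ of *active* rows and a value $s_j$ for each $j\in J$, with
$$0\le s_i\le1+3\eta,\qquad\theta U_k\le s_k\le U_k.\tag{3}$$
In one *step*, we first compute the *response* $\mathbf z\in[\theta,1]^V$ that minimises the linear function
$$\sum_{j\in J}\phi_j'(s_j)f_j(\mathbf z).\tag{4}$$
That is, $z_v=1$ if the coefficient of $z_v$ in (4) is negative, and $z_v=\theta$ otherwise. Each active row then updates its value:
$$s_j\leftarrow s_j+\gamma\bigl(f_j(\mathbf z)-s_j\bigr).\tag{5}$$
The new value of a row depends only on the old values within distance $2$.

For the analysis, let $\bar\omega=\omega^*(1-\eta)/(1+\eta)$ and $\beta=\bar\omega^{-p}$. The *potential* of a state is
$$\Psi=\sum_{j\in J}\bigl(\phi_j(s_j)+\beta\bigr).$$

**Lemma 8.** *For any set $J$ of active rows, a step preserves (3) and increases the potential by at most $\beta|J|$.*

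*Proof.* We compare the response with a near-optimal solution and bound the second-order terms; see Appendix A.1. ∎

### 5.2. Ticks

When an agent $v$ is processed, it takes a *stamp* $\pi_v$. The stamp is one more than the largest stamp of an earlier agent in $B(v,D)$, or $1$ if there is no such agent. The agent *owns* the $R$ *ticks*
$$(\pi_v-1)R+1,\ \dots,\ \pi_vR .$$
All ticks lie in $\{1,\dots,nR\}$. The stamps have the following property.

> $(\ast)$ If an agent $g$ owns a tick $t$, then every agent in $B(g,D)$ that owns a tick at most $t$ is processed no later than $g$.

Consider the ticks greater than $\sigma$ that are owned by agents in $B(u,\rho)$. Let $t(u,\rho,\sigma,\mu)$ be the $\mu$th smallest of them, or $\infty$ if there are fewer than $\mu$.

### 5.3. The schedule

We define the schedule from a global point of view, for a fixed processing order. In §6.1 we show that each agent can compute its own part in time.

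Draw an independent seed of §2.2, with $Z=\{1,\dots,nR\}$, for each level $\ell=1,\dots,m$. A *call* has a *level* $\ell$, a *radius* $\rho$, a *start time* $\sigma$, and an input state. The *deadline* of a node $u$ in the call is
$$e(u)=t(u,\rho,\sigma,2^\ell).$$
The call returns a state. Its active rows are those active rows of the input that have a finite deadline.

A call of level $0$ is a *phase*. It applies $H$ steps to its input and then drops the rows with an infinite deadline.

In a call of level $\ell\ge1$, put $\tau_c(u)=t(u,\rho+ch,\sigma,2^{\ell-1})$ for $c=0,\dots,4$, and proceed as follows.

1. *First half.* Make a call with level $\ell-1$, radius $\rho+4h$, start time $\sigma$, and the same input. The deadline of $u$ in this call is $\tau_4(u)$.
2. *Start times.* Each node $w$ with $\tau_1(w)<\infty$ proposes the unique integer in $[\tau_3(w),\tau_1(w)]$ that is divisible by the highest power of $2$. For each node $u$ with $e(u)<\infty$, let $b(u)$ be its choice under the seed of level $\ell$.
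3. *Second halves.* An integer $b$ is a *candidate* for $u$ if $b=2^\nu\lceil\tau_3(w)/2^\nu\rceil$ for some $w\in B(u,h)$ and $\nu\in\{0,\dots,M-1\}$. For every $b\in Z$, make a call with level $\ell-1$, radius $\rho$, and start time $b$. Its input is the output of the first half, restricted to the rows for which $b$ is a candidate.
4. *Output.* Each active row $j$ with $e(j)<\infty$ takes its value from the output of the second half with start time $b(j)$.

The following lemma shows, in particular, that the output is well defined.

**Lemma 9.** *In a call of level $\ell\ge1$, a node $u$ has at most $L$ candidates, and all of them are at least $\tau_4(u)$. If $e(u)<\infty$, then*

1. *$u$ carries a proposal, and at most $M$ distinct proposals occur in $B(u,h)$;*
2. *$b(u)$ is a candidate for $u$;*
3. *the deadlines of $u$ in the first half and in the second half with start time $b(u)$ are at most $e(u)$.*

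*Proof.* For $w\in B(u,h)$, inclusion of balls gives
$$\tau_4(u)\le\tau_3(w)\le\tau_2(u)\le\tau_1(w)\le\tau_0(u)\le e(u).\tag{6}$$
Together with $|B(u,h)|\le\Delta^{h+1}$, this proves the first sentence. Now let $e(u)<\infty$.

(1) By (6), every node in $B(u,h)$ makes a proposal, and all their intervals contain $\tau_2(u)$. Suppose that two distinct proposals are odd multiples of the same power $2^\nu$. Between them lies a multiple of $2^{\nu+1}$. It belongs to one of the two intervals, which contradicts the definition of a proposal. Hence there is at most one proposal for each of the $M$ values of $\nu$.

(2) Let $b(u)$ be proposed by $w$, and let it be an odd multiple of $2^\nu$. The number $b(u)-2^\nu$ is a multiple of $2^{\nu+1}$, so it lies outside the interval of $w$. Thus $b(u)-2^\nu<\tau_3(w)\le b(u)$.

(3) The claim for the first half is in (6). By (6) we also have $b(u)\le\tau_0(u)$. The ball $B(u,\rho)$ owns $2^{\ell-1}$ ticks in $(\tau_0(u),e(u)]$, which gives the claim for the second half. ∎

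### 5.4. The output

The *main call* has level $m$, radius $1$, and start time $0$. In its input all rows are active, with $s_i=0$ and $s_k=U_k$. Every node is within distance $1$ of an agent, so all deadlines in the main call are finite. The calls of level $\ell$ that arise from it have radius at most $1+4h(m-\ell)$.

A node $u$ with a finite deadline in a call has a *route* through that call, which is a sequence of phases. At level $0$, the route is the call itself. At higher levels, it is the route through the first half followed by the route through the second half with start time $b(u)$. A route through the main call consists of $R$ phases, and hence of $RH$ steps.

Each agent $v$ averages its responses $z_v$ over the $RH$ steps on its route through the main call. Let $y_v$ be the expectation of this average over the seeds. The agent outputs the value $x_v$ given by Lemma 6.

## 6. Analysis

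### 6.1. Locality

Fix the seeds. A quantity is *available at $(u,t)$* if every agent in $B(u,D_1)$ that owns a tick at least $t$ can compute it when that agent is processed. By $(\ast)$, the ticks up to $t$ in $B(u,\rho^*)$ are available at $(u,t)$. So is everything that the owners of these ticks in $B(u,\rho^*)$ can compute.

Two consequences hold in each call of positive level. First, whether $b$ is a candidate for $u$ is available at $(u,b)$, since only the values $\tau_3(w)\le b$ matter. Second, if $e(u)<\infty$, then $b(u)$ is available at $(u,e(u))$ by (6).

**Lemma 10.** *Consider a call with start time $\sigma$, and a row $j$.*

1. *Whether $j$ is active in the input, and its input value if so, are available at $(j,\sigma)$.*
2. *If $j$ is active in the output, its output value is available at $(j,e(j))$.*

*Proof.* Claim (1) is clear for the main call. We show by induction on the level that if (1) holds in a call for all rows, then both claims hold in that call and in all calls nested in it.

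Consider a phase, and let $g\in B(j,\rho)$ own the tick $e(j)>\sigma$. The output value of $j$ is determined by the input state in $B(j,2H)$ and the local inputs in $B(j,2H+3)$. The first ball lies in $B(g,D_1)$ and the second in $B(g,D)$. By (1), the agent $g$ can compute the output value, which is therefore available at $(j,e(j))$.

Now consider a call of positive level. The first half inherits (1), so it satisfies both claims. Take a second half with start time $b$. Whether $b$ is a candidate for $j$ is available at $(j,b)$. If it is a candidate, then $b\ge\tau_4(j)>\sigma$. The two claims for the first half then show that the activity and the value of $j$ are available at $(j,b)$. Hence every second half satisfies (1), and by induction it satisfies (2).

Finally, $b(j)$ is available at $(j,e(j))$. By Lemma 9(3), so is the output value of $j$ in the second half with start time $b(j)$. ∎

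The deadline of an agent $v$ in the main call is at most its own last tick. By Lemma 9(3), the same holds in every call through which its route passes. Hence $v$ can determine its route. By Lemma 10(1), it knows the input state in $B(v,2H)$ for each phase on the route, and so it can compute its responses. This holds for all seeds. The algorithm is therefore sequential with horizon $D$.

### 6.2. The cost of speculation

**Lemma 11.** *In every state that occurs within the main call, each active objective satisfies $s_k\ge(1-3\eta)\,\omega^*$.*

*Proof.* Let $F_0=H+1$ and $F_\ell=LF_{\ell-1}^2$. We claim that if a call of level $\ell$ has input potential $\Psi$, then every state within it, including the output, has potential at most $F_\ell\Psi$.

For a phase this follows from Lemma 8, because $\beta|J|\le\Psi$. For $\ell\ge1$, the output of the first half has potential at most $F_{\ell-1}\Psi$. Each row is copied into at most $L$ second halves. The input potentials of the second halves therefore sum to at most $LF_{\ell-1}\Psi$, and their output potentials sum to at most $LF_{\ell-1}^2\Psi$. Every term in the output potential of the call occurs in the latter sum, and all terms are positive. The same bound covers the states within each second half. This proves the claim.

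We have $F_m\le(L(H+1))^R$. The main call has input potential at most $2n\beta\le2^R\beta$, since $U_k$ and $W_i$ are at least $\bar\omega$. Thus
$$s_k^{-p}\le\bigl(2L(H+1)\bigr)^R\beta=e^{\eta p}\,\bar\omega^{-p}.$$
It follows that $s_k\ge e^{-\eta}\bar\omega\ge(1-3\eta)\,\omega^*$. ∎

### 6.3. Averaging

For a row $j$, let $\bar f_j$ be the average of $f_j(\mathbf z)$ over the $RH$ steps on the route of $j$.

**Lemma 12.** *For all seeds, $\bar f_i\le1+4\eta$ for each $i\in I$, and $\bar f_k\ge(1-3\eta)\,\omega^*-\theta U_k$ for each $k\in K$.*

*Proof.* A row $j$ is active in every phase on its route. It enters each phase with the value that it had at the end of the previous one. Let $s^0,\dots,s^{RH}$ be its successive values. Summing (5) gives
$$\bar f_j=\frac1{RH}\sum_{l=0}^{RH-1}s^l+\frac{s^{RH}-s^0}{\gamma RH}.$$
By (2) and (3), the last term is at most $\theta\Delta_I=\eta$ for a constraint and at least $-\theta U_k$ for an objective. The first term is bounded by (3) for a constraint and by Lemma 11 for an objective. ∎

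**Lemma 13.** *Let $v\in V_j$ and $1\le l\le R$. With probability at least $1-\theta$, the $l$th phases on the routes of $v$ and $j$ are the same call.*

*Proof.* The index $l$ determines, at each level, whether we descend into the first half or into a second half. Suppose that both nodes have descended into the same call of level $\ell\ge1$. They can part only if $b(v)\ne b(j)$.

The proposals in this call depend only on the ticks and on the level, radius, and start time of the call. These are determined by the processing order and the seeds of higher levels, so they are independent of the seed of level $\ell$. By Lemmata 7 and 9(1), the nodes part with probability at most $2\ln M/(h-1)\le\theta/m$. Now sum over the $m$ levels. ∎

### 6.4. Completing the analysis

All responses lie in $[0,1]$, so Lemma 13 gives
$$\bigl|f_j(\mathbf y)-\mathbb E\bar f_j\bigr|\le\theta f_j(\mathbf 1)$$
for every row $j$. By Lemma 12,
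$$f_i(\mathbf y)\le1+5\eta,\qquad f_k(\mathbf y)\ge(1-3\eta)\,\omega^*-2\theta U_k .$$
By Lemma 6, the output is a $(1+\epsilon)$-approximation for every processing order. The horizon is $D=O(hm+h\log\Delta)$, where $m=O(\log\log n)$ and $h=O((\log\log n)^2)$. This proves Theorem 2.

## Appendix A

### A.1. Proof of Lemma 8

The parameters satisfy $p\ge\max(1,\ln n)$, $q\ge p+1$, $\theta\le1/12$, and $2\gamma q\le1$.

*The bounds (3).* For an objective, both $s_k$ and $f_k(\mathbf z)$ lie in $[\theta U_k,U_k]$, and so does the new value. The value of a constraint stays nonnegative. If $s_i<1+2\eta$, then the new value is at most $1+2\eta+\gamma\Delta_I\le1+3\eta$.

Suppose that $s_i\ge1+2\eta$, and consider an agent $v\in V_i$ with $a_{iv}\ge\theta$. The contribution of $i$ to the coefficient of $z_v$ in (4) is at least
$$\theta q\,e^{q\eta}\,W_i^{-p}=q\,\theta^{1-4p}\,W_i^{-p}.$$
Only objectives contribute negatively. An active objective $k$ adjacent to $v$ contributes, in absolute value, at most
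$$c_{kv}\,p\,(\theta U_k)^{-p-1}\le p\,\theta^{-p-1}\,W_i^{-p}.$$
There are at most $n\le\theta^{-p}$ such objectives. Since $4p-1\ge2p+1$, the coefficient is nonnegative, and so $z_v=\theta$. Hence $a_{iv}z_v\le\theta$ for every $v\in V_i$. This gives $f_i(\mathbf z)\le\eta$, so the value $s_i$ decreases.

*The potential.* Let $\delta_j=\gamma(f_j(\mathbf z)-s_j)$, so that $|\delta_i|\le\gamma\Delta_I$ and $|\delta_k|\le\gamma U_k$. In the ranges (3) we have $\phi_j''\le\kappa_j|\phi_j'|$, where $\kappa_i=q$ and $\kappa_k=q/(\theta U_k)$. As $\kappa_j|\delta_j|\le1/2$, the value of $|\phi_j'|$ changes by a factor less than $2$ during the step. Taylor's theorem gives
$$\phi_j(s_j+\delta_j)-\phi_j(s_j)\le\phi_j'(s_j)\,\delta_j+|\phi_j'(s_j)|\,\kappa_j\delta_j^2 .$$
By the choice of $\gamma$, we have $\kappa_i\delta_i^2\le\gamma\eta$ and $\kappa_k\delta_k^2\le\gamma\eta\theta U_k\le\gamma\eta s_k$.

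Let $\mathbf x^*$ be an optimal solution, and put $\mathbf x^\circ=(1-\eta)\mathbf x^*+\theta\mathbf 1$. This vector lies in $[\theta,1]^V$, is feasible, and has utility at least $(1-\eta)\omega^*$. Since $\mathbf z$ minimises (4), replacing $\mathbf z$ by $\mathbf x^\circ$ cannot decrease the sum of the first-order terms. The potential therefore increases by at most
$$\sum_{i\in J\cap I}\gamma\,\phi_i'(s_i)\,(1+\eta-s_i)+\sum_{k\in J\cap K}\gamma\,p\,s_k^{-p-1}\bigl((1+\eta)s_k-(1-\eta)\omega^*\bigr).$$
A term of the first sum is positive only if $s_i<1+\eta$, and then it is at most $2\gamma qW_i^{-p}\le\beta$. A term of the second sum is positive only if $s_k>\bar\omega$, and then it is at most $2\gamma p\,s_k^{-p}\le\beta$. ∎

### A.2. Proof of Corollary 5

*Upper bound.* Given a tree, introduce a constraint for each vertex, an objective for each edge, and an agent for each incident pair of a vertex and an edge. Let all coefficients be $1$. The communication graph is a tree, and orienting all edges towards a root shows that $\omega^*\ge1$.

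Apply Theorem 3 with $\epsilon=1/4$. When a vertex is processed, it simulates the unprocessed agents at both ends of its incident edges and stores their notes. Every edge has an agent with a value at least $2/5$, and every vertex has at most two such agents. The first endpoint of an edge to be processed orients it away from an endpoint whose agent has a value at least $2/5$.

*Lower bound.* In a non-signalling algorithm with horizon $D$, the distribution of the output of a vertex depends only on its radius-$D$ view. If $D$ is less than a small constant times $\log n$, there is an $n$-vertex tree of maximum degree $5$ with a vertex $u$ such that all vertices in $B(u,D+2)$ have degree $5$. Choose the identifiers and port numbers uniformly at random.

For each edge at $u$, its two endpoints are equally likely to declare it outgoing. Exactly one of them does so when the algorithm succeeds. The expected out-degree of $u$ is therefore at least $5\cdot0.95/2=2.375$. On the other hand, it is at most $2\cdot0.95+5\cdot0.05=2.15$, a contradiction. ∎
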